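\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the implications between optimality conditions\\ with respect to convex sets}
\author{Claude}
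\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin, Thinh and Yao attached to each closed convex set $C\ni\bar x$ the necessary optimality condition $0\in\partial_Cf(\bar x)$, and observed that dividing the space into convex pieces can expose stationary points which are not optimal. We determine the limits of this method in $\R^n$. For a single set, the condition is equivalent to the classical one, $0\in\partial(f+\delta_C)(\bar x)$. Our main result is that almost no set can be omitted from the method. If a closed convex set $K\ni\bar x$ is, near $\bar x$, neither a point nor a line, we construct an everywhere differentiable Lipschitz function for which the condition fails exactly on those closed convex sets that coincide with $K$ near $\bar x$. This decides, for Lipschitz functions, when the conditions on a family of sets imply the condition on another set. As applications, we show that $n+1$ pieces suffice, and may be needed, for semismooth functions with a descent direction; that no such bound exists for differentiable Lipschitz functions when $n\ge3$; and that for $n\ge2$ the method is incomparable with the directional optimality condition.
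\end{abstract}

\section{Introduction}

The rule $0\in\partial f(\bar x)$, where $\partial f$ is the limiting subdifferential, is the basic necessary optimality condition of variational analysis \cite{Mor06,RW98}. It is robust and has a rich calculus, but it can hold at points from which $f$ decreases at a linear rate. One way to discard such points is to restrict the sequences along which subgradients are collected. This leads to the directional limiting subdifferentials of Ginchev and Mordukhovich \cite{GM11} and of Gfrerer \cite{G13}.

Another way comes from the study of the Aubin property with respect to a set. After the projectional coderivative \cite{MLYY21} and the relative contingent coderivatives \cite{MWY22}, Qin, Thinh and Yao \cite{QTY23} introduced a coderivative and a subdifferential $\partial_Cf$ with respect to a closed convex set $C$. They proved in \cite[Theorem~10]{QTY23} that a local minimizer $\bar x$ of $f$ on $C$ satisfies
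\begin{equation}\label{test}
0\in\partial_Cf(\bar x).
\end{equation}
An unconstrained local minimizer therefore satisfies \eqref{test} for every closed convex $C\ni\bar x$. In \cite[Example~4]{QTY23}, the real line is divided into two half-lines, and one of them discards a point at which $0\in\partial f(\bar x)$. That paper also describes \eqref{test} as sharper than the classical rule, and suggests that it may achieve results similar to those of the directional theory. Calculus rules and applications to equilibrium constraints followed in \cite{TQY23a,TQY23b}.

We are thus given a whole family of tests, and it is natural to ask which of them are needed. For the stability criterion of \cite[Theorem~3]{QTY23}, a larger set takes care of all smaller ones, since the Aubin property passes to subsets. For \eqref{test}, the example just quoted shows that a smaller set may be more informative. One might therefore hope that half-lines, or at least cones or polyhedra, carry all the information.

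We show that no reduction of this kind is possible. Let $K\ni\bar x$ be a closed convex set which, near $\bar x$, is neither a point nor a line. We construct an everywhere differentiable Lipschitz function $f:\R^n\to\R$, of class $C^\infty$ outside $\bd K\cup\{\bar x\}$, such that for every closed convex $C\ni\bar x$,
\[
0\notin\partial_Cf(\bar x)\quad\Longleftrightarrow\quad C\text{ coincides with }K\text{ near }\bar x .
\]
Thus the test on $K$ detects that $\bar x$ is not optimal, and every convex set that differs from $K$ arbitrarily near $\bar x$, however slightly, fails to detect it. On all those sets $\bar x$ is a limit of true local minimizers, so no other necessary condition that is stable under limits would do better there.

The closest earlier examples known to us concern subdifferentials on the whole space. Lipschitz functions with maximal subdifferentials are generic \cite{BW00,BMW01}, and Daniilidis, Deville and Tapia-Garc\'{\i}a \cite{DDT24} built a differentiable locally Lipschitz function whose limiting subdifferential takes every convex body as a value. As in the genericity results, we create subgradients by inserting small local minima. The new difficulty is that minimizers must appear on continuum many sets at once, while no point of $K$ near $\bar x$ may become even approximately stationary on $K$. We use two further known ideas. One is to move a gradient along a path by nested cut-offs, as is done to prescribe gradient ranges (cf.\ \cite{BFKL01,DDT24}). The other is that of a dense forest, a sparse set which comes close to every long segment \cite{Bis11,SW16,Alon18}.

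In Section~3 we prove that \eqref{test} is equivalent to the classical condition for the restriction of $f$ to $C$. In Section~4 we construct smooth functions with controlled gradients and with many local minimizers on every convex set. Section~5 contains the main theorem and the resulting list of implications between the tests. In Section~6 we bound the number of pieces in a division of the space and compare the tests with the directional condition.

\section{Preliminaries}

All spaces are Euclidean. We write $\B$ for the closed unit ball, $\B(x,r)$ for a closed ball, $d(x,\Omega)$ for the distance to $\Omega$, and $\Pi(x,\Omega)$ for the set of nearest points. The interior, relative interior, boundary and convex hull are denoted by $\inte$, $\ri$, $\bd$ and $\co$, and $\cone\Omega:=\R_+\Omega$. The symbols $T(x,\Omega)$, $N^p(x,\Omega)$ and $N(x,\Omega)$ stand for the tangent cone and the proximal and limiting normal cones, and $\hat\partial f$, $\partial f$ for the Fr\'echet and limiting subdifferentials; see \cite{Mor06,RW98}. Recall that $v\in N^p(x,\Omega)$ if and only if there is $\mu>0$ with $\ip v{y-x}\le\mu\|y-x\|^2$ for all $y\in\Omega$. For locally closed sets, $N$ is the outer limit of $N^p$.

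We put $f_C:=f+\delta_C$, where $\delta_C$ is the indicator function of $C$. A \emph{local minimizer of $f$ on $C$} is a point $x\in C$ such that $f(x)\le f(y)$ for all $y\in C$ near $x$.

\begin{definition}[\cite{QTY23}]
Let $C$ be closed and convex, and let $\Omega$ be locally closed around $\bar x\in\Omega\cap C$. For $x\in\Omega\cap C$, put
\[
N^p_C(x,\Omega):=\{v\mid \exists t>0:\ x+tv\in C,\ x\in\Pi(x+tv,\Omega\cap C)\},\qquad
N_C(\bar x,\Omega):=\Limsup_{x\xrightarrow{\Omega\cap C}\bar x}N^p_C(x,\Omega).
\]
If $f$ is lower semicontinuous around $\bar x\in C\cap\dom f$, its \emph{limiting subdifferential with respect to $C$} is
\[
\partial_Cf(\bar x):=\{v\mid (v,-1)\in N_{C\times\R}((\bar x,f(\bar x)),\epi f)\}.
\]
\end{definition}

Let $f:\R^n\to\R$ be Lipschitz, and put $df(x;u):=\liminf_{t\to0^+}(f(x+tu)-f(x))/t$. If $C$ is closed and convex and $x\in C$, the subderivative of $f_C$ at $x$ equals $df(x;\cdot)$ on $T(x,C)$ and $\infty$ elsewhere. Hence \cite[8.3, 8.4 and 8.9]{RW98} give
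\begin{equation}\label{frechet}
\hat\partial f_C(x)=\{v\mid \ip vu\le df(x;u)\ \ \forall u\in T(x,C)\},\qquad
\partial f_C(\bar x)=\Limsup_{x\xrightarrow{C}\bar x}\hat\partial f_C(x).
\end{equation}

\begin{definition}
Fix $\bar x\in\R^n$. A \emph{test set} is a closed convex set containing $\bar x$. Two test sets are \emph{equivalent}, written $C\sim K$, if $C\cap V=K\cap V$ for some neighborhood $V$ of $\bar x$. Given $f$, we say that a test set $C$ \emph{rejects} $\bar x$ if $0\notin\partial_Cf(\bar x)$.
\end{definition}

\section{The Optimality Condition with respect to a Single Set}

The cone $N_C(\bar x,\Omega)$ can be much smaller than $N(\bar x,\Omega\cap C)$. We first show that none of the discarded vectors is tangent to $C$. The proof adapts the usual approximation of normals by projections, which is also used in \cite[Proposition~2]{TQY23a}.

\begin{proposition}\label{prop:cone}
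Let $C$ be closed and convex, and let $\Omega$ be locally closed around $\bar x\in\Omega\cap C$. Then
\[
N(\bar x,\Omega\cap C)\cap T(\bar x,C)\subset N_C(\bar x,\Omega)\subset N(\bar x,\Omega\cap C).
\]
\end{proposition}

\begin{proof}
The second inclusion follows from $N_C^p(x,\Omega)\subset N^p(x,\Omega\cap C)$. For the first, take $v\in N(\bar x,\Omega\cap C)\cap T(\bar x,C)$. There are $x_k\xrightarrow{\Omega\cap C}\bar x$, $v_k\to v$ and $\mu_k>0$ with $\ip{v_k}{y-x_k}\le\mu_k\|y-x_k\|^2$ for all $y\in\Omega\cap C$. The vectors $\lambda(y-\bar x)$ with $\lambda\ge0$ and $y\in C$ are dense in $T(\bar x,C)$, and $\lambda(y-x_k)\to\lambda(y-\bar x)$. So we can choose $u_k\in\cone(C-x_k)$ with $u_k\to v$.

Take $t_k\to0^+$ with $4t_k\mu_k\le1$ and $z_k:=x_k+t_ku_k\in C$. For large $k$ there is a point $x_k+h_k\in\Pi(z_k,\Omega\cap C)$. From $\|h_k-t_ku_k\|\le t_k\|u_k\|$ we get
\[
\|h_k\|^2\le2t_k\ip{u_k}{h_k}\le2t_k\|u_k-v_k\|\,\|h_k\|+\tfrac12\|h_k\|^2 .
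\]
Thus $h_k/t_k\to0$. By definition, $u_k-h_k/t_k\in N^p_C(x_k+h_k,\Omega)$, and these vectors converge to $v$.
\end{proof}

\begin{corollary}\label{cor:single}
Let $C$ be a test set.

{\rm (i)} If $f$ is finite at $\bar x$ and lower semicontinuous around it, then $0\in\partial_Cf(\bar x)$ if and only if $0\in\partial f_C(\bar x)$. In particular, equivalent test sets give the same condition.

{\rm (ii)} If $f$ is Lipschitz, then $C$ rejects $\bar x$ if and only if there is $\sigma>0$ such that $\|v\|\ge\sigma$ for all $x\in C$ near $\bar x$ and all $v\in\hat\partial f_C(x)$. In particular, $C$ does not reject $\bar x$ if $\bar x$ is a limit of local minimizers of $f$ on $C$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:cone} to $\epi f$ and $C\times\R$. Their intersection is $\epi f_C$, and $(0,-1)$ is tangent to $C\times\R$. This gives (i), and (ii) then follows from \eqref{frechet}.
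\end{proof}

\begin{remark}
For a closed convex domain $C=\dom f$, the two conditions compared in \cite[Remark~5]{QTY23} are therefore equivalent, although the two subdifferentials may differ. This agrees in spirit with Ioffe's minimality theorem for the limiting subdifferential \cite{Iof84}. Any gain over the classical rule must come from varying the set.
\end{remark}

\section{Smooth Functions with Local Minimizers on All Convex Sets}

In this section, $E$ is a Euclidean space of dimension $d\ge1$, and balls and boundaries are taken in $E$. We begin with three elementary lemmas. The first changes a gradient near one point without leaving a given domain.

\begin{lemma}\label{lem:turn}
Let $U\subset E$ be open and connected, and let $p,b\in U$. There is $\phi\in C^\infty(E)$ such that $\phi=\ip p\cdot$ outside $\frac12\B$, $\phi=\ip b\cdot$ near $0$, and $\nabla\phi(E)$ is a compact subset of $U$.
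\end{lemma}

\begin{proof}
Fix $\chi\in C^\infty(E)$ equal to $1$ on $\frac12\B$ and to $0$ outside $\B$, and let $\kappa:=\max_x(|\chi(x)|+\|x\|\|\nabla\chi(x)\|)$. Along a path in $U$, choose $p=p_0,p_1,\dots,p_m=b$ with $\B(p_{i-1},\kappa\|p_i-p_{i-1}\|)\subset U$ for all $i$. Put
\[
\phi(x):=\ip px+\sum_{i=1}^m\chi(2^ix)\ip{p_i-p_{i-1}}x .
\]
Then $\phi=\ip p\cdot$ outside $\frac12\B$ and $\phi=\ip b\cdot$ on $2^{-m-1}\B$. For $2^{-i-1}\le\|x\|\le2^{-i}$ with $1\le i\le m$, we have $\|\nabla\phi(x)-p_{i-1}\|\le\kappa\|p_i-p_{i-1}\|$.
\end{proof}

The second lemma is a colored version of a dense forest. Random constructions of forests go back to \cite{SW16,Alon18}. We need no bound on $L$, so a short argument suffices.

\begin{lemma}\label{lem:forest}
Let $\lambda\in(0,1)$ and $J\in\N$. There are $L>0$ and pairwise disjoint sets $P_1,\dots,P_J\subset E$ such that distinct points of $\bigcup_jP_j$ are more than $3$ apart, and every segment of length $L$ passes within distance $\lambda$ of a point of each $P_j$.
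\end{lemma}

\begin{proof}
Identify $E$ with $\R^d$, and choose $m\in\N$ such that every point is within $\lambda/2$ of the grid $\Lambda:=m^{-1}\Z^d$. Let $k\in\N$. Label the classes of $\Lambda$ modulo $20k\Z^d$ independently and uniformly by $0,1,\dots,J$. Let $P_j$ consist of the points $c\in\Lambda$ with label $j$ such that all other points of $\Lambda\cap\B(c,3)$ have label $0$. These sets are disjoint and have the required separation. Each event $c\in P_j$ has the same probability $\pi>0$, which does not depend on $k$.

Consider a segment $S'$ with endpoints in $\Lambda$ and length in $[8k,8k+2]$. Take $k$ points on it at consecutive distances $8$, and round them to grid points $c_1,\dots,c_k$. The balls $\B(c_i,3)$ are disjoint and their union has diameter less than $20k$. So, for fixed $j$, the events $c_i\in P_j$ are independent, and the probability that no point of $P_j$ is within $\lambda/2$ of $S'$ is at most $(1-\pi)^k$.

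Modulo $20k\Z^d$ there are $O(k^{2d})$ such segments. For large $k$, some labeling therefore puts a point of each $P_j$ within $\lambda/2$ of each $S'$. Let $L:=8k+1$. Rounding the endpoints of a segment $S$ of length $L$ gives a segment $S'$ as above, all of whose points are within $\lambda/2$ of $S$.
\end{proof}

The third lemma finds almost flat pieces in the boundary of a convex set. What matters is that the error is quadratic in the length, with a constant that does not depend on the set.

\begin{lemma}\label{lem:flat}
Let $d\ge2$ and $\rho>0$. Let $C\subset E$ be closed and convex, let $x\in\bd C$, and suppose that $C\not\subset\B(x,\rho)$. For every $\ell\in(0,\rho/2]$, there are a unit vector $a$ and a segment $S\subset C\cap\B(x,\rho)$ of length $\ell$ such that
\[
\ip a{y-z}\ge-16\ell^2/\rho\qquad\forall y\in C,\ z\in S.
\]
\end{lemma}

\begin{proof}
Assume that $x=0$, and let $w_0$ be a unit normal to $C$ at $0$. Among the unit vectors $u$ with $\rho u\in C$, choose one that maximizes $\alpha:=\ip{w_0}u$. Then $\alpha\le0$. Write $w_0=\alpha u+\beta v$, where $v$ is a unit vector orthogonal to $u$ and $\beta\ge0$.

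If $y=su+tv$ with $s\ge0$ and $t>0$, then $\ip{w_0}y>\alpha\|y\|$. By the choice of $u$, such a point can belong to $C$ only if $\|y\|<\rho$. Hence
\[
\varphi(s):=\max\{t\ge0\mid su+tv\in C\}
\]
is a concave function from $[0,\rho]$ to $[0,\rho]$, and the points $su+\varphi(s)v$ lie in $\bd C\cap\rho\B$.

Put $m:=\lfloor\rho/(2\ell)\rfloor\ge\rho/(4\ell)$. For $0\le i\le 4m$, let $s_i:=i\rho/(4m)$ and $q_i:=s_iu+\varphi(s_i)v$. The increments $\Delta_i:=\varphi(s_{i+1})-\varphi(s_i)$ are nonincreasing, so
\[
m\Delta_m\le\Delta_0+\dots+\Delta_{m-1}\le\rho,\qquad m\Delta_{3m}\ge\Delta_{3m}+\dots+\Delta_{4m-1}\ge-\rho .
\]
Consequently, some $i\in\{m+1,\dots,3m\}$ satisfies
\[
\|2q_i-q_{i-1}-q_{i+1}\|=\Delta_{i-1}-\Delta_i\le\rho/m^2\le16\ell^2/\rho .
\]
Let $w$ be a unit normal to $C$ at $q_i$. The two numbers $\ip w{q_i-q_{i\pm1}}$ are nonnegative, and their sum is at most $16\ell^2/\rho$. Thus $\ip w{y-z}\le\ip w{q_i-z}\le16\ell^2/\rho$ for $y\in C$ and $z\in[q_{i-1},q_{i+1}]$. This segment has length at least $\rho/(2m)\ge\ell$. Take $a:=-w$ and any subsegment of length $\ell$.
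\end{proof}

We now place small wells at the points of a forest. Their depth is proportional to the scale of the forest, so it exceeds a quadratic error once that scale is small.

\begin{lemma}\label{lem:wells}
Let $G\subset E$ be open, let $U\subset E$ be open and connected, and let $A\subset U$ be nonempty and compact. Let $g\in C^\infty(G)$ satisfy $\nabla g(G)\subset U$. Let $M,\tau>0$, and let $Q$ be a nonempty compact set with $Q':=Q+\tau\B\subset G$. Then there are $\tilde g\in C^\infty(G)$, $\ell\in(0,\tau]$ and $\sigma>0$ with the following properties.

{\rm (i)} $\nabla\tilde g(G)\subset U$, $|\tilde g-g|\le\tau$, and $\tilde g=g$ outside $Q'$.

{\rm (ii)} Let $h$ be continuous on $G$ with $|h-\tilde g|\le\sigma$. Let $C\subset E$ be closed and convex, let $a\in A$, and let $S\subset C\cap Q$ be a segment of length $\ell$ such that
\begin{equation}\label{flat}
\ip a{y-z}\ge-M\ell^2\qquad\forall y\in C,\ z\in S.
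\end{equation}
Then $h$ has a local minimizer on $C$ within distance $\tau$ of $S$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $A+2\eta\B\subset U$, and choose $b_1,\dots,b_J\in A$ such that the balls $\B(b_j,\eta/16)$ cover $A$. For $p\in\nabla g(Q')$, let $\phi_{p,j}$ be given by Lemma~\ref{lem:turn} for the pair $p,b_j$. Take $\theta_p\in(0,\eta/16]$ with $\nabla\phi_{p,j}(E)+\theta_p\B\subset U$ for all $j$. By compactness, there is a finite set $F\subset\nabla g(Q')$ such that the balls $\B(p,\theta_p/2)$, $p\in F$, cover $\nabla g(Q')$. Choose $\lambda\in(0,1/12)$ such that $\phi_{p,j}=\ip{b_j}\cdot$ on $6\lambda\B$ for all $p\in F$ and all $j$.

Fix $\zeta\in C^\infty(E)$ with $\|\nabla\zeta\|\le1$ which vanishes on $\B$ and outside $5\B$, and which equals $1$ on the sphere of radius $3$. For $p\in F$, put
\[
\psi_{p,j}(x):=\phi_{p,j}(x)-\ip px+\eta\lambda\,\zeta(x/\lambda).
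\]
These finitely many functions are supported in $\frac12\B$, and
\begin{equation}\label{room}
p+\nabla\psi_{p,j}(E)+\theta_p\B\subset U .
\end{equation}
Indeed, $p+\nabla\psi_{p,j}$ is within $\eta$ of $b_j$ on $6\lambda\B$ and equals $\nabla\phi_{p,j}$ elsewhere.

Let $L,P_1,\dots,P_J$ be given by Lemma~\ref{lem:forest}. Choose $\delta>0$ so small that
\[
2\delta\le\tau,\qquad L\delta\le\tau,\qquad \delta\max_{p,j,x}|\psi_{p,j}(x)|\le\tau,\qquad ML^2\delta<\tfrac38\eta\lambda,
\]
and that $\|\nabla g(x)-\nabla g(y)\|\le\frac12\min_{p\in F}\theta_p$ whenever $x,y\in Q'$ and $\|x-y\|\le\delta$. Put
\[
\ell:=L\delta,\qquad r:=\lambda\delta,\qquad\sigma:=\eta r/16 .
\]
For each $j$ and each $c\in\delta P_j$ with $d(c,Q)\le\delta$, the ball $\B(c,\delta)$ lies in $Q'$, and we can choose $p\in F$ with $\|\nabla g-p\|\le\theta_p$ on this ball. Add the function $\delta\psi_{p,j}((\cdot-c)/\delta)$ to $g$. The balls are disjoint and finite in number, so the resulting function $\tilde g$ satisfies (i) by \eqref{room}.

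To prove (ii), choose $j$ with $\|a-b_j\|\le\eta/16$. By Lemma~\ref{lem:forest}, there are $z\in S$ and $c\in\delta P_j$ with $\|z-c\|\le r$. This $c$ is one of the centers used above, and on $\B(c,3r)$ we have
\[
\tilde g(x)=\big[g(x)-\ip p{x-c}\big]+\ip{b_j}{x-c}+\eta r\,\zeta((x-c)/r).
\]
The term in brackets is Lipschitz there with constant $\eta/16$. Let $y\in C$ satisfy $\|y-c\|=3r$. Then $\|y-z\|\le4r$, and \eqref{flat} gives
\[
h(y)-h(z)\ge-\frac{\eta r}4+\Big(-M\ell^2-\frac{\eta r}4\Big)+\eta r-2\sigma=\frac38\eta\lambda\delta-ML^2\delta^2>0 .
\]
So the minimum of $h$ over $C\cap\B(c,3r)$ is attained in the open ball. This point is a local minimizer of $h$ on $C$, and its distance from $z$ is at most $4r\le\tau$.
\end{proof}

\begin{theorem}\label{thm:plant}
Let $G\subset E$ be nonempty and open, let $U\subset E$ be open and connected, and let $A\subset U$ be nonempty and compact. Let $g\in C^\infty(G)$ satisfy $\nabla g(G)\subset U$, and let $\varepsilon:G\to(0,\infty)$ be continuous. Then there is $h\in C^\infty(G)$, with $\nabla h(G)\subset U$ and $|h-g|\le\varepsilon$, that has the following property. Let $C\subset E$ be closed and convex, let $x\in C\cap G$, and suppose that one of the following holds:

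{\rm (a)} $\ip a\cdot$ is constant on $C$ for some $a\in A$;

{\rm (b)} $d\ge2$, $x\in\bd C$, and $A$ contains the unit sphere.

\noindent Then $h$ has a local minimizer on $C$ in $G\cap\B(x,\varepsilon(x))$.
\end{theorem}

\begin{proof}
Using a compact exhaustion, cover $G$ by balls $\B(x_k,\rho_k)$, $k\ge1$, such that the balls $\B(x_k,3\rho_k)$ lie in $G$, form a locally finite family in $G$, and satisfy $\varepsilon\ge2\rho_k$ on $\B(x_k,3\rho_k)$. Put $g_0:=g$. Inductively, obtain $g_k,\ell_k,\sigma_k$ from $g_{k-1}$ by Lemma~\ref{lem:wells}, with
\[
Q:=\B(x_k,2\rho_k),\qquad M:=16/\rho_k,\qquad \tau=\tau_k:=2^{-k}\min\{\rho_k,\sigma_1,\dots,\sigma_{k-1}\}.
\]
Near each point of $G$ the sequence $(g_k)$ is eventually constant. Its limit $h$ is therefore smooth, and $\nabla h(G)\subset U$. The $k$th step changes the function only in $\B(x_k,3\rho_k)$, and there by at most $2^{-k}\varepsilon$. Hence $|h-g|\le\varepsilon$. Moreover, $|h-g_k|\le\sum_{i>k}\tau_i\le\sigma_k$ for every $k\ge 1$.

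Let $C$ and $x$ be as in the statement, and choose $k$ with $x\in\B(x_k,\rho_k)$. If $C\subset\B(x,\rho_k)$, then $h$ attains its minimum on $C$ and we are done. Otherwise, since $\ell_k\le\rho_k/2$, there are $a\in A$ and a segment $S\subset C\cap\B(x,\rho_k)$ of length $\ell_k$ satisfying \eqref{flat}. Under (a) any such segment will do, and under (b) we use Lemma~\ref{lem:flat}. By Lemma~\ref{lem:wells}(ii), $h$ has a local minimizer on $C$ within distance $\rho_k+\tau_k\le\varepsilon(x)$ of $x$.
\end{proof}

\begin{example}
Let $n\ge2$ and $\varepsilon\in(0,1)$. Take $G=\R^n$, $g(x)=x_1$ and $U=\{v\mid1-\varepsilon<\|v\|<1+\varepsilon\}$, and let $A$ be the unit sphere. We obtain a $C^\infty$ function whose gradient has almost unit length everywhere. Yet every boundary point of every closed convex set is within distance $\varepsilon$ of a local minimizer on that set.
\end{example}

\section{Functions for Which Exactly One Convex Set Rejects}

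We can now prove the main result. The assumption on $a$ says that $\bar x$ does not minimize $\ip a\cdot$ on $K$. Such an $a$ exists unless $K=\{\bar x\}$.

\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be closed and convex, let $\bar x\in K$, and let $-a\notin N(\bar x,K)$. Let $\omega:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. There is an everywhere differentiable Lipschitz function $f:\R^n\to\R$, of class $C^\infty$ outside $\bd K\cup\{\bar x\}$, with $\nabla f(\bar x)=a$ and
\begin{equation}\label{close}
|f(x)-\ip a{x-\bar x}|\le\omega(\|x-\bar x\|)\qquad\forall x\ne\bar x,
\end{equation}
such that the following assertions hold.

{\rm (i)} $0\notin\partial_Kf(\bar x)$.

{\rm (ii)} Suppose that $K$ is not equivalent to a line. For every test set $C\not\sim K$, the point $\bar x$ is a limit of local minimizers of $f$ on $C$, and hence $0\in\partial_Cf(\bar x)$.

{\rm (iii)} Suppose that $K\sim\bar x+\R u$, where $\ip au<0$. Then the conclusion of {\rm (ii)} holds for every test set that is equivalent neither to $K$ nor to $\bar x+\R_+u$.
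\end{theorem}

\begin{proof}
Assume that $\bar x=0$. For a subspace $X$ and an open subset $G$ of $X$ with $0\notin G$, put
\[
\varepsilon_G(x):=\min\{d(x,X\setminus G)^2,\ \omega(\|x\|)/4\}\le\|x\|^2\qquad(x\in G).
\]
Suppose that $g$ is differentiable on $X$, and that $h$ is smooth on $G$, equals $g$ outside $G$, and satisfies $|h-g|\le\varepsilon_G$ on $G$. Then $h$ is differentiable on $X$, and $\nabla h=\nabla g$ outside $G$. To \emph{modify $g$ on $G$ with data $(U,A)$} will mean to replace $g$ on $G$ by the function which Theorem~\ref{thm:plant} provides for $\varepsilon=\varepsilon_G$.

Let $E$ be the linear span of $K$, let $d:=\dim E\ge1$, and let $P$ be the orthogonal projection onto $E$. Since $-a\notin N(0,K)$, there is $p\in\ri K$ with $\ip ap<0$. Choose $\mu\in(0,\|p\|]$ with $\B(p,\mu)\cap E\subset K$, and then choose
\[
0<\nu<\min\{\mu,-\ip ap\},\qquad R>\max\{1,\|a\|\}.
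\]
Put
\[
U_1:=\{v\in E\mid\|v\|<R,\ \ip vp<-\nu\},\qquad A_1:=\{w\in E\mid\|w\|=1,\ \ip wp\le-\mu\}.
\]
The convex set $U_1$ is open in $E$, and it contains $Pa$ and the nonempty compact set $A_1$. Every unit vector $w\in N(0,K)\cap E$ belongs to $A_1$, because $p+\mu w\in K$.

\smallskip
\emph{Step 1: the faces of $K$.} If $d\ge2$, modify the function $\ip{Pa}\cdot$ on $G_1:=E\setminus\{0\}$ with data $(U_1,A_1)$, and call the result $h_1$. If $d=1$, put $h_1:=\ip{Pa}\cdot$. In both cases $h_1$ is differentiable on $E$ and smooth outside $0$, and $\nabla h_1(E)\subset U_1$.

\smallskip
\emph{Step 2: the relative interior of $K$.} If $d\ge2$, let
\[
G_2:=\ri K\setminus\{0\},\qquad U_2:=\{v\in E\mid\nu/\|p\|<\|v\|<R\},
\]
and let $A_2$ be the unit sphere of $E$. The set $U_2$ is connected and contains $U_1\cup A_2$. Modify $h_1$ on $G_2$ with data $(U_2,A_2)$, and call the result $h_2$. If $d=1$, put $G_2:=\emptyset$ and $h_2:=h_1$. In both cases $h_2$ is differentiable on $E$, and
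\begin{equation}\label{grad}
\|\nabla h_2\|<R\ \text{ on }E,\qquad\|\nabla h_2\|>\nu/\|p\|\ \text{ on }G_2,\qquad\nabla h_2\in U_1\ \text{ on }E\setminus G_2 .
\end{equation}

\smallskip
\emph{Step 3: the complement of $K$.} The function $H(x):=h_2(Px)+\ip{a-Pa}x$ is differentiable on $\R^n$ and Lipschitz, say with constant $\kappa$. If $K=\R^n$, put $f:=H$. Otherwise we first smooth $H$ on $G_3:=\R^n\setminus K$ in the standard way. Take a smooth locally finite partition of unity $(\pi_i)$ with compact supports in $G_3$, and put $g:=\sum_i\pi_iH_i$, where the $H_i$ are mollifications of $H$. Then
\[
\nabla g=\sum_i\pi_i\nabla H_i+\sum_i(H_i-H)\nabla\pi_i .
\]
If the mollification radii are small enough, then $|g-H|\le\varepsilon_{G_3}$ and $\|\nabla g\|<\kappa+1$ on $G_3$. Extend $g$ by $H$ on $K$. Modify it on $G_3$ with data $(\inte((\kappa+1)\B),\{0\})$, and call the result $f$.

The function $f$ is differentiable everywhere with bounded gradient, so it is Lipschitz. It satisfies $\nabla f(0)=a$ and equals $h_2$ on $K$. It is smooth on $\R^n\setminus K$ and, when $d=n$, on $\inte K\setminus\{0\}$. We have made at most four changes to $\ip a\cdot$. Since $\omega$ is nondecreasing, each is bounded by $\omega(\|x\|)/4$, and \eqref{close} follows.

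\smallskip
(i) Let $x\in K$ and $v\in\hat\partial f_K(x)$. By \eqref{frechet}, $\ip v{y-x}\le\ip{\nabla h_2(x)}{y-x}$ for all $y\in K$. If $x\in G_2$, this gives $Pv=\nabla h_2(x)$, so $\|v\|>\nu/\|p\|$ by \eqref{grad}. If $x\notin G_2$, then \eqref{grad} gives
\[
\ip v{p-x}\le-\nu+R\|x\| .
\]
In both cases $\|v\|$ is bounded away from $0$ for $x$ near $0$. Corollary~\ref{cor:single} yields (i).

\smallskip
(ii) and (iii). Let $C$ be a test set as in the statement. By Corollary~\ref{cor:single}, it is enough to find local minimizers of $f$ on $C$ arbitrarily near $0$.

Case 1. $0$ is a limit of points of $C\setminus K$. Condition (a) of Theorem~\ref{thm:plant} always holds when $A=\{0\}$. By Step~3, each $x\in C\setminus K$ is therefore within $\|x\|^2$ of a local minimizer of $f$ on $C$.

In the remaining cases, we intersect $C$ with a small closed ball about $0$ and so assume that $C\subset K$. Then $f=h_2$ on $C$.

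Case 2. $C=\{0\}$ or $d=1$. If $d=1$ and $0$ is an endpoint of $K$, then $C\not\sim K$ forces $C=\{0\}$. If $K\sim\R u$, then the assumption of (iii) forces $C\subset-\R_+u$, where $f=\ip a\cdot\ge0$. In all these situations, $0$ itself minimizes $f$ on $C$.

Case 3. $d\ge2$, $C\ne\{0\}$ and $C\cap\ri K=\emptyset$. A convex subset of $K$ which misses $\ri K$ lies in a supporting hyperplane of $K$ in $E$ \cite[Theorem~11.6]{Roc70}. Since $0\in C$, there is a unit vector $w\in N(0,K)\cap E$ with $\ip w\cdot=0$ on $C$, and we know that $w\in A_1$. Also $C\cap G_2=\emptyset$, so $f=h_1$ on $C$. By Step~1 and condition (a), each $x\in C\setminus\{0\}$ is within $\|x\|^2$ of a local minimizer of $f$ on $C$.

Case 4. $d\ge2$, $C\ne\{0\}$ and $C\cap\ri K\ne\emptyset$. For $s>0$, the set $V_s:=\{x\in G_2\mid\|x\|<s\}$ is an open convex subset of $E$ with at most one point removed, so it is connected. The set $C\cap\ri K$ contains a point $y\ne0$, and $ty\in C\cap V_s$ for small $t>0$. On the other hand $V_s\not\subset C$, since otherwise taking closures would give $C\sim K$. Hence $V_s$ contains a point $x$ of the boundary of $C$ in $E$. By Step~2 and condition (b), $f$ has a local minimizer on $C$ within $\|x\|^2$ of $x$. Letting $s\to0^+$ completes the proof.
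\end{proof}

The next corollary lists all cases in which a family of tests implies another test. It shows in particular that the exception for lines in Theorem~\ref{thm:main} is unavoidable.

\begin{corollary}\label{cor:implications}
Let $\mathfrak F$ be any family of test sets, and let $K$ be a test set. The implication
\[
\big[\,0\in\partial_Cf(\bar x)\ \ \forall C\in\mathfrak F\,\big]\quad\Longrightarrow\quad0\in\partial_Kf(\bar x)
\]
holds for all Lipschitz functions $f$ if and only if one of the following is true:

{\rm (a)} $K=\{\bar x\}$;

{\rm (b)} $K$ is equivalent to a member of $\mathfrak F$;

{\rm (c)} $K$ is equivalent to a line $\bar x+\R u$, and each of the half-lines $\bar x\pm\R_+u$ is equivalent to a member of $\mathfrak F$.

\noindent The answer is the same if only everywhere differentiable Lipschitz functions are admitted.
\end{corollary}

\begin{proof}
Suppose that (a), (b) and (c) all fail, and pick $y\in K\setminus\{\bar x\}$. If $K$ is equivalent to a line, pick $y$ on a half-line that is not equivalent to a member of $\mathfrak F$. Theorem~\ref{thm:main} with $a:=\bar x-y$ gives a differentiable Lipschitz counterexample.

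Conversely, (a) and (b) are sufficient by Corollary~\ref{cor:single}. For (c), let $\|u\|=1$ and suppose that the line rejects $\bar x$. Put $\varphi(t):=f(\bar x+tu)$. By Corollary~\ref{cor:single}, there are $\sigma,\delta>0$ such that, on $(-\delta,\delta)$, the function $\varphi$ has no local minimizer and $|\varphi'|\ge\sigma$ almost everywhere. After a change of the sign of $u$ if necessary, there are $t_k\to0^+$ with $\varphi(t_k)<\varphi(0)$.

Let $0<s<t<\delta$ and $\varphi(s)<\varphi(0)$. Then $\varphi(t)<\varphi(s)$, since otherwise the minimum over $[0,t]$ would be attained at an interior point. Taking $s=t_k$ shows that $\varphi<\varphi(0)$ on $(0,\delta)$, and therefore $\varphi$ is decreasing there. So $\varphi'\le-\sigma$ almost everywhere on $(0,\delta)$, and $df(\bar x+tu;u)\le-\sigma$ for $0\le t<\delta$. By \eqref{frechet} and Corollary~\ref{cor:single}, the half-line $\bar x+\R_+u$ rejects $\bar x$.
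\end{proof}

\begin{remark}
(i) Let $n\ge2$. A family of tests which, for differentiable Lipschitz functions, is as strong as the whole family must represent every equivalence class other than the point and the lines. It cannot be countable, and it cannot consist only of cones, of polyhedra, of semialgebraic sets, or of sets of dimension less than $n$.

(ii) Consider any necessary optimality condition whose solution set is closed for each Lipschitz $f$ and each closed convex $C$. In Theorem~\ref{thm:main}(ii), it holds at $\bar x$ for all $C\not\sim K$. So the test on $K$ cannot be replaced by other conditions of this kind on other sets.

(iii) These statements concern the limiting condition. The proximal condition in \cite[Theorem~10]{QTY23} is not stable under limits and passes from a set to its subsets, so dividing the space adds nothing to it.
\end{remark}

We close this section by showing that the exceptional set $\bd K$ in Theorem~\ref{thm:main} cannot in general be reduced near $\bar x$.

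\begin{proposition}
Let $n\ge2$, $K=\B$ and $\|\bar x\|=1$. Let $f$ be Lipschitz, and suppose that the test sets which reject $\bar x$ are exactly those equivalent to $K$. Then $f$ is not $C^1$ around any point of $\bd K$ sufficiently close to $\bar x$.
\end{proposition}

\begin{proof}
Choose $\sigma>0$ such that $\|v\|\ge2\sigma$ for all $x\in K$ near $\bar x$ and all $v\in\hat\partial f_K(x)$. If the assertion fails, then $f$ is $C^1$ around distinct unit vectors $x_k\to\bar x$. We may assume that $0<\|x_k-\bar x\|\le\frac12$ and $d(-\nabla f(x_k),\R_+x_k)\ge2\sigma$. Take $\epsilon_k>0$ so small that the caps $D_k:=\{x\in\B\mid\ip x{x_k}\ge1-\epsilon_k\}$ are disjoint, $D_k$ has diameter at most $\|x_k-\bar x\|^2$, $f$ is $C^1$ around $D_k$, and
\[
d(-\nabla f(x),\cone D_k)\ge\sigma\qquad\forall x\in D_k .
\]
Then $C:=\{x\in\B\mid\ip x{x_k}\le1-\epsilon_k\ \forall k\}$ is a test set, and $C\not\sim K$.

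At $x\in C\cap D_k$ we have $N(x,C)\subset\R_+x+\R_+x_k\subset\cone D_k$. Near any other point of $C\setminus\{\bar x\}$, the sets $C$ and $K$ coincide. Finally, a point $x$ of a cap is within $4\|x-\bar x\|^2$ of the unit sphere, so $T(\bar x,C)=T(\bar x,K)$. By \eqref{frechet}, all Fr\'echet subgradients of $f_C$ near $\bar x$ have norm at least $\sigma$. Thus $C$ rejects $\bar x$, a contradiction.
\end{proof}

\section{Applications to Splittings and to Directional Conditions}

We first return to the procedure of \cite[Example~4]{QTY23} and count the pieces that it requires.

\begin{definition}
A \emph{splitting} at $\bar x$ is a finite family of test sets, with nonempty and pairwise disjoint interiors, whose union is a neighborhood of $\bar x$. We denote by $s(f,\bar x)$ the least size of a splitting with a member that rejects $\bar x$, and put $s(f,\bar x):=\infty$ if there is no such splitting.
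\end{definition}

\begin{lemma}\label{lem:split}
Let $\bar x=0$ and $m\in\N$. A test set $K$ with nonempty interior is equivalent to a member of a splitting of size at most $m$ if and only if it is equivalent to an intersection of at most $m-1$ closed half-spaces whose boundaries contain $0$. Here the empty intersection is $\R^n$.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_k$ be a splitting with $C_1\sim K$. For $i\ge2$, separation gives a closed half-space $H_i\supset C_1$ whose interior misses $C_i$. Since $0\in C_1\cap C_i$, we have $0\in\bd H_i$. The cone $D:=\bigcap_{i\ge2}H_i$ contains $C_1$, and all points of $\inte D$ near $0$ lie in $C_1$. Hence $D\sim C_1$.

Conversely, let $K\sim D=H_1\cap\dots\cap H_k$, where no $H_i$ is redundant. Then $D$ and the sets $H_1\cap\dots\cap H_{i-1}\cap(-H_i)$, $1\le i\le k$, form a splitting of size $k+1$.
\end{proof}

Recall from \cite{Mif77} that a Lipschitz function $f$ is \emph{semismooth} at $\bar x$ if its directional derivatives $f'(\bar x;u)$ exist and $\ip{v_k}u\to f'(\bar x;u)$ whenever $t_k\to0^+$, $u_k\to u$ and $v_k\in\co\partial f(\bar x+t_ku_k)$.

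\begin{theorem}\label{thm:pieces}
{\rm (i)} Let $f:\R^n\to\R$ be Lipschitz and semismooth at $\bar x$. If $f'(\bar x;\cdot)\ge0$, then no test set rejects $\bar x$. Otherwise some half-line rejects $\bar x$, and $s(f,\bar x)\le n+1$. For every $n$, equality holds for some piecewise linear function.

{\rm (ii)} Let $n\ge3$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. There is an everywhere differentiable Lipschitz function $f$ such that a convex cone with nonempty interior rejects $0$ and $s(f,0)=m$.
\end{theorem}

\begin{proof}
(i) Assume that $\bar x=0$. If $f'(0;\cdot)\ge0$, then $0\in\hat\partial f_C(0)$ for every test set $C$, by \eqref{frechet}. Now let $f'(0;u)<-\sigma<0$. By semismoothness, there is a narrow cone $D\ni u$, generated by $n$ linearly independent vectors, such that $\ip vu\le-\sigma$ for all small $x\in D\setminus\{0\}$ and all $v\in\co\partial f(x)$. The derivative $df(x;u)$ is at most the Clarke directional derivative $\max\{\ip vu\mid v\in\co\partial f(x)\}$. So $df(x;u)\le-\sigma$ for all small $x\in D$, including $x=0$. The vector $u$ is tangent to $D$ and to $\R_+u$ at each of their points. By \eqref{frechet} and Corollary~\ref{cor:single}, both sets reject $0$. Lemma~\ref{lem:split} gives $s(f,0)\le n+1$.

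For equality, take $f(x):=\min\{0,\max_ix_i\}$. It is semismooth and decreases in the direction $(-1,\dots,-1)$. Every point outside $-\R^n_+$ is a local minimizer of $f$, so a rejecting set is contained in $-\R^n_+$ near $0$. An intersection of fewer than $n$ half-spaces whose boundaries contain $0$ contains a line through $0$. Lemma~\ref{lem:split} therefore gives $s(f,0)\ge n+1$.

(ii) For finite $m$, let $K$ be a polyhedral cone with nonempty interior and exactly $m-1$ facets. One can take $\R^n$, a half-space, a wedge, or the product of $\R^{n-3}$ with a cone over a polygon. For $m=\infty$, let $K$ be the second-order cone, which is not polyhedral. For the function of Theorem~\ref{thm:main}, the rejecting sets are exactly those equivalent to $K$. Now apply Lemma~\ref{lem:split}.
\end{proof}

Part (i) also shows that, when $\dim K\ge2$, the function in Theorem~\ref{thm:main} cannot be semismooth at $\bar x$. In particular, it cannot be $C^1$ around $\bar x$.

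We finally compare the tests with the directional theory. For a Lipschitz function $f$ and $u\ne0$, the directional limiting subdifferential is
\[
\partial f(\bar x;u):=\Limsup_{t\to0^+,\ u'\to u}\hat\partial f(\bar x+tu').
\]
The corresponding necessary condition for a local minimizer \cite{G13} is
\begin{equation}\label{dir}
0\in\partial f(\bar x;u)\quad\text{for all }u\ne0\text{ with }df(\bar x;u)\le0 .
\end{equation}

\begin{proposition}
Let $n\ge2$. There are everywhere differentiable Lipschitz functions $f_1,f_2:\R^n\to\R$ with the following properties at $\bar x=0$.

{\rm (i)} $f_1$ satisfies \eqref{dir}, but a half-line rejects $0$.

{\rm (ii)} No test set rejects $0$ for $f_2$, but $0\notin\partial f_2(0;u)$ for every $u\ne0$ with $df_2(0;u)\le0$.
\end{proposition}

\begin{proof}
(i) Let $f_1$ be the function constructed in Theorem~\ref{thm:main} for a half-line $K$ with endpoint $0$. Let $u\notin K$. By Case~1 of that proof with $C=\R^n$, there is a local minimizer of $f_1$ within $t^2\|u\|^2$ of $tu$ for every $t>0$. Thus $0\in\partial f_1(0;u)$. Such vectors $u$ are dense, so a diagonal argument extends this to all $u\ne0$.

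(ii) Let $f$ be the function constructed in Theorem~\ref{thm:main} for $K=\R^n$ and a unit vector $a$. By \eqref{grad}, $\|\nabla f\|$ is bounded and bounded away from $0$ on $\R^n\setminus\{0\}$. Modify $f$ on the open cone $G:=\{x\mid2\ip ax>\|x\|\}$ with data $(U,\{0\})$, where $U$ is a large open ball about $0$, and call the result $f_2$.

If a test set $C$ meets $G$, then $0$ is a limit of points of $C\cap G$, and hence of local minimizers of $f_2$ on $C$. If $C$ misses $G$, then $C\not\sim\R^n$ and $f_2=f$ on $C$. In neither case does $C$ reject $0$. Now let $u\ne0$ satisfy $df_2(0;u)=\ip au\le0$. Then $f_2=f$ on an open cone containing $u$, so $0\notin\partial f_2(0;u)$.
\end{proof}

\section*{Conclusion}

The limiting optimality condition of \cite{QTY23} agrees with the classical one on each fixed convex set, so its additional strength lies in the freedom to vary the set. For semismooth functions, half-lines exhaust this freedom, and $n+1$ pieces are the exact worst case for a splitting. For everywhere differentiable Lipschitz functions, every convex set that is locally neither a point nor a line is, for some function, the only one up to equivalence that detects non-optimality. In dimension at least two, all these tests together neither imply the directional condition nor follow from it. We have not described which larger families of convex sets can be the rejecting sets of a single function.

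\end{document}
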